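# EXACT MINIMAX ESTIMATION OF A SPARSE DIRECTION BELOW THE RECOVERY THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study linear, probit, Tobit, and other latent linear regressions with Gaussian covariates and errors, in which $s$ of the $p$ coefficients are nonzero. Below the sample size $n^\star=s\log(p/s)/I$, where $I$ is the mutual information of one observation, the direction of the parameter cannot be recovered. For independent covariates, we determine up to a factor $1+o(1)$ by how much a minimax estimator nevertheless improves on the zero vector. This gain depends only on $p/s$ and $n\lambda/s$, where $\lambda$ is the generalized eigenvalue that identifies the direction. In the first of its two phases it equals $(s/p)\sinh(n\lambda/s)$. Given $s$, $\lambda$, and the link, it is attained in $O(np)$ operations from marginal correlations alone. No correlation matrix with bounded spectrum allows a larger gain. For independent covariates, we also find the exact cost of limiting false positives. The results assume that $p/s\to\infty$, $s\ge\log^{50}(p/s)$, $s/\lambda\lesssim n\le(1-\delta)n^\star$, and that the latent $R^2$ is bounded away from one.

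## 1. INTRODUCTION

Let the independent observations $(X_i,Y_i)$, $1\le i\le n$, be generated from the latent linear model

$$S_i=X_i^\top\beta+\sigma\varepsilon_i,\qquad \beta^\top\Sigma\beta=r,\qquad \sigma^2=1-r. \tag{1}$$

Here $X_i\sim\mathcal N_p(0,\Sigma)$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent, and $\|\beta\|_0\le s$. The law of the real response $Y_i$ given $(X_i,S_i)$ depends only on $S_i$, and we call it the *link*. The *linear model* is the case $Y_i=S_i$, with signal-to-noise ratio (SNR) $r/(1-r)$. The target is the *direction* $\phi^\star=\beta/\|\beta\|_2$.

Sauvenier and Van Bellegem (2026) identify this direction through a *generalized eigenvalue problem* (GEP). They estimate it at the minimax rate when $s\log(p/s)/n\to0$. Their practical concern, however, is the low SNR typical of economic and financial data, and there the rate is uninformative. Let $I$ be the mutual information between $X_1$ and $Y_1$, and put

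$$n^\star=\frac{s\log(p/s)}{I}.$$

In the linear model, $I=\frac12\log(1+\mathrm{SNR})$. In their experiments, $n<n^\star$ at five of the ten SNR values. How much can be learned about the direction in this range, and by which method?

This article makes three contributions, all under Assumption 1 below. Define the *gain* of an estimator as $1-\mathbb E\|\hat\phi-\phi^\star\|_2^2$. Let $\lambda$ be the nonzero generalized eigenvalue, which equals $r$ in the linear model.

First, for $\Sigma=I_p$, we find the minimax gain up to a factor $1+o(1)$ for all $s/\lambda\lesssim n\le(1-\delta)n^\star$. As long as $n\lambda/s$ stays below $\frac23\log(p/s)$ by a fixed factor, the result reads

$$1-\inf_{\hat\phi}\sup_\beta\mathbb E\|\hat\phi-\phi^\star\|_2^2\;\sim\;\frac sp\,\sinh\Big(\frac{n\lambda}{s}\Big). \tag{2}$$

A second explicit formula holds past that point. The optimal estimator transforms each marginal correlation separately. It uses the numerator of the empirical GEP and ignores the denominator $X^\top X$.

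Second, we prove the same upper bound on the gain for every correlation matrix $\Sigma$ with bounded spectrum. Independent covariates are therefore asymptotically the most favorable design in this class.

Third, for $\Sigma=I_p$, we find the exact gain under a limit on the number of false positives. We also find the exact recall under a lower bound on the nonzero coefficients. At a fixed SNR and small enough $n$, every estimator with at most $n$ nonzero coordinates obtains a polynomially small fraction of (2), although $\beta$ is exactly sparse.

The minimax rate of sparse regression is due to Raskutti, Wainwright, and Yu (2011). Its constant for $n\gg s\log(p/s)$ is due to Su and Candès (2016) and Guo et al. (2024). The threshold $n^\star$ comes from the *all-or-nothing* literature. Reeves, Xu, and Zadik (2019) treat the linear model with binary coefficients, $s\le p^{1/2-\delta}$, and large SNR. Luneau, Barbier, and Macris (2020) treat generalized linear models with $s\gg p^{8/9}$. Below the threshold, these results say that the gain tends to zero, without giving its order.

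When $s$, $n$, and $p$ are proportional, the Bayes risk is given by the replica formula (Barbier et al., 2019; Reeves and Pfister, 2019). Its formal sparse limit suggests our expression. Those theorems have additive errors, however, and do not determine a gain that vanishes.

The closest work is Ghosh et al. (2025), which extends the sequence model analysis of Guo, Weng, and Maleki (2024). They study the same second-order term in the linear model with $\Sigma=I_p$, over a ball rather than a sphere. With $\mu^2=n\lambda/s$, they determine it when $\mu\to0$. When $\mu\to\infty$ and $\mu^2=o(\log(p/s))$, they enclose it between two bounds whose ratio is of order $\mu$. This requires $n\gg s\log^2(p/s)$, which forces the SNR to vanish. Our bounds match. They also allow a constant SNR, values of $\mu^2$ of order $\log(p/s)$, and nonlinear links.

The weakness of sparse methods at low SNR is documented by Hastie, Tibshirani, and Tibshirani (2020) and by Shen and Xiu (2025). The linearization $n\lambda/p$ of (2) is the small-sample form of the genomic accuracy formula of Daetwyler, Villanueva, and Woolliams (2008).

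Section 2 introduces the generalized eigenvalue and the assumptions. Section 3 gives the estimator and the minimax theorems. Section 4 treats sparse estimators and variable selection, and Section 5 concludes. Proofs are in the Appendix, which is followed by a Notational Glossary.

## 2. THE GENERALIZED EIGENVALUE AND THE THRESHOLD

In model (1), $S_1$ is standard normal. Hence $m(y)=\mathbb E(S_1\mid Y_1=y)$ and $\lambda_0=\mathbb E\,m(Y_1)^2$ depend only on the link. Suppose that $\lambda_0>0$, and put $\tilde Y_1=m(Y_1)/\sqrt{\lambda_0}$. Since $\mathbb E(X_1\mid S_1)=\Sigma\beta S_1$, the argument of Brillinger (1982) gives

$$\Sigma_{X\tilde Y}:=\mathbb E(X_1\tilde Y_1)=\sqrt{\lambda_0}\,\Sigma\beta .$$

As in Theorem 1 of Sauvenier and Van Bellegem (2026), $\phi^\star$ therefore spans the leading generalized eigenspace of $(\Sigma_{X\tilde Y}\Sigma_{X\tilde Y}^\top,\Sigma)$. The eigenvalue is

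$$\lambda=\lambda_0r .$$

For example, $\lambda=2r/\pi$ in the probit model. Our results are expressed through

$$M=p/s,\qquad \ell=\log M,\qquad \mu^2=n\lambda/s .$$

The quantities $p$, $s$, $r$, and $\Sigma$ may vary with $n$.

**ASSUMPTION 1.** *The link is fixed and $\lambda_0>0$. There are constants $\kappa\ge1$, $\underline\mu>0$, and $\bar r,\delta\in(0,1)$ such that:*

1. *$\Sigma$ is positive definite with unit diagonal, $\lambda_{\max}(\Sigma)\le\kappa$, and $r\le\bar r$;*
2. *$\ell\to\infty$ and $s\ge\ell^{50}$;*
3. *$\mu\ge\underline\mu$ and $n\le(1-\delta)n^\star$.*

The second condition holds whenever $s\asymp p^{\vartheta}$ with $0<\vartheta<1$. We have not optimized the exponent 50.

The standard normal variable $X_1^\top\beta/\sqrt r$ is predicted from $Y_1$ with mean squared error $1-\lambda$. Since the normal law maximizes entropy at a given variance, $I\ge-\frac12\log(1-\lambda)\ge\lambda/2$. Assumption 1 thus implies

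$$\mu^2\le2(1-\delta)\ell . \tag{3}$$

## 3. ESTIMATION BELOW THE THRESHOLD

Let $\mathcal B=\{\beta:\|\beta\|_0\le s,\ \beta^\top\Sigma\beta=r\}$. A *false positive* is an index $j$ with $\hat\phi_j\ne0$ and $\beta_j=0$.

**DEFINITION 1.** *For $s\le k\le p$, the minimax gain is*

$$\mathcal G_k=\sup_{\hat\phi}\ \inf_{\beta\in\mathcal B}\big\{1-\mathbb E_\beta\|\hat\phi-\phi^\star\|_2^2\big\}.$$

*The supremum is over all estimators whose expected number of false positives is at most $k$ for every $\beta\in\mathcal B$. They may depend on $s$, $r$, $\Sigma$, and the link.*

Thus $1-\mathcal G_p$ is the unrestricted minimax risk. In the linear model with $\Sigma=I_p$, the quantity $r\mathcal G_p$ is the largest expected out-of-sample $R^2$ that a linear predictor can guarantee.

Estimators need not have unit norm. If a unit-norm estimator has expected cosine at least $c\ge0$ with $\phi^\star$ throughout $\mathcal B$, then $c$ times that estimator has gain at least $c^2$. So $\sqrt{\mathcal G_k}$ also bounds the worst-case expected cosine.

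Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define $t_k$ by $\mathbb P(|Z|>t_k)=k/p$, and set

$$h(z)=e^{-\mu^2/2}\sinh(\mu z),\qquad \bar h(z)=e^{-\mu^2/2}\cosh(\mu z),$$

$$f(z)=\frac{h(z)}{M+\bar h(z)}\mathbf 1_{\{|z|>t_k\}},\qquad \Psi_k=\mathbb E\Big[\frac{h(Z)^2}{M+\bar h(Z)};\ |Z|>t_k\Big]. \tag{4}$$

For $k=p$, $f$ is the posterior mean of a normal mean under a symmetric three-point prior. Such sparse priors go back to Donoho et al. (1992).

**ALGORITHM 1.** Tilted marginal scores.

**Input:** *the data, the function $m$, and the numbers $s$, $\lambda$, and $k$.*

START

1. *Let $\mathbf m=(m(Y_i))_{i\le n}$ and $\bar{\mathbf m}=\mathbf m/\|\mathbf m\|_2$ (a fixed unit vector if $\mathbf m=0$).*
2. *Compute the scores $z=X^\top\bar{\mathbf m}$, where $X$ has rows $X_i^\top$.*
3. *If $|z_j|\le\ell$, set $\hat\phi_j=f(z_j)/\sqrt s$. Otherwise set $\hat\phi_j=z_j/\sqrt{n\lambda}$.*

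END

**Output:** $\hat\phi$.

In the linear model, $z=X^\top Y/\|Y\|_2$. The second rule in Step 3 protects against directions with a few very large coordinates.

### 3.1. The Exact Minimax Gain

**THEOREM 1.** *Under Assumption 1, for every sequence $s\le k\le p$,*

$$\mathcal G_k\le(1+o(1))\Psi_k .$$

**THEOREM 2.** *Under Assumption 1, let $\Sigma=I_p$, and let either $k=p$ or $s\le k=o(p)$. Then, uniformly over $\mathcal B$, Algorithm 1 has at most $k$ expected false positives and gain at least $(1-o(1))\Psi_k$. Consequently,*

$$\mathcal G_k\sim\Psi_k .$$

The unrestricted gain has two phases.

**COROLLARY 1.** *Under Assumption 1, let $\Sigma=I_p$.*

1. *If $\limsup\mu^2/\ell<2/3$, then $\mathcal G_p\sim\sinh(\mu^2)/M$.*
2. *If $\mu^2/\ell\to\nu\in(2/3,2)$, then*

$$\mathcal G_p\sim\frac{\pi}{\mu\sin\{\pi(1/\nu-1/2)\}}\ \varphi\Big(\frac{\log(2M)}{\mu}-\frac\mu2\Big)=M^{-(2-\nu)^2/(8\nu)+o(1)} .$$

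In the first phase, the gain comes from many covariates that are each unlikely to be active. In the second, it comes from the few active covariates whose scores happen to stand out.

In the linear model, the restriction $n\le(1-\delta)n^\star$ cannot be relaxed by any constant factor.

**PROPOSITION 1.** *In the linear model, let $\Sigma=I_p$, fix $r\in(0,1)$ and $\delta>0$, and let $p/s\to\infty$. If $n\ge(1+\delta)n^\star$, then $\liminf\mathcal G_p>0$.*

The proof is a union bound of the kind familiar from the all-or-nothing literature. It is applied to the *directional best subset selection* of Sauvenier and Van Bellegem (2026). A search over subsets thus starts to outperform marginal scores exactly at $n^\star$.

### 3.2. Why Marginal Scores Suffice

The usual way to bound the information on one coefficient is to reveal all the others. In the linear model this replaces $\mu^2$ by $\mu^2/(1-r)$. At a constant SNR, it overstates the gain by a factor exponential in $\mu^2$. One must show instead that the other coefficients act as noise, even on the polynomially rare events that produce the gain.

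Proposition A2 establishes this. Under a suitable prior, the likelihood ratio for covariate $j$ being active with sign $\pm$ is at most $(1+o(1))e^{\pm\mu z_j-\mu^2/2}$. The exceptional mass is smaller than every power of $s/p$.

The proof follows the cavity method (see Talagrand, 2011). We remove covariate $j$ and bound a high moment of the likelihood ratio through independent posterior draws. Proposition A1 shows that two such draws are almost orthogonal up to $n^\star$. It combines a fractional moment argument from channel resolvability (Hayashi, 2011) with hypercontractivity.

## 4. SPARSE ESTIMATORS AND VARIABLE SELECTION

### 4.1. The Cost of a Sparse Output

**COROLLARY 2.** *Under Assumption 1, let $\Sigma=I_p$ and $\limsup\mu^2/\ell<2/3$. For $s\le k\le p$,*

$$\mathcal G_k/\mathcal G_p=O\big(\Phi(2\mu-t_k)\big).$$

*If also $\mu\to\infty$ and $k=o(p)$, then $\mathcal G_k/\mathcal G_p=\Phi(2\mu-t_k)+o(1)$.*

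The transition is at $t_k=2\mu$. An efficient estimator must therefore retain roughly $p\exp(-2n\lambda/s)$ covariates, which can far exceed both $s$ and $n$.

**Example 1** [Subset selection and the Lasso]. Take the linear model under Assumption 1, with $\Sigma=I_p$, fixed $r$, $n\ge s$, and $\mu^2/\ell\to\nu<1/2$. For $k=n$ we have $t_k^2\sim2\ell$, so

$$\mathcal G_n/\mathcal G_p\le(s/p)^{(1-\sqrt{2\nu})^2+o(1)} .$$

This bound covers every estimator with at most $n$ nonzero coordinates. Examples are the Lasso, and best subset selection, iterative hard thresholding, or Loaded-RIFLE at any sparsity level up to $n$. Neither data-driven tuning nor subsequent shrinkage avoids the loss.

### 4.2. The Exact Recall

The *recall* of a selected set is the fraction of the support of $\beta$ that it contains. Let $\mathcal B^\flat$ consist of the $\beta\in\mathcal B$ with $|\phi_j^\star|\ge s^{-1/2}$ on their support.

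**THEOREM 3.** *Under Assumption 1, let $s\le k\le p$. Any selection rule with at most $k$ expected false positives throughout $\mathcal B^\flat$ has worst-case expected recall over $\mathcal B^\flat$ at most*

$$(1+o(1))\,\mathbb P(|Z+\mu|>t_k).$$

*If $\Sigma=I_p$, the rule $\{j:|z_j|>t_k\}$ attains this bound.*

With independent covariates, the correlation screening of Fan and Lv (2008) is thus asymptotically optimal below $n^\star$, at every such level of false positives.

## 5. CONCLUSION

Below the recovery threshold, the link affects the attainable accuracy only through the generalized eigenvalue. The mutual information determines how far this description is guaranteed to extend. With independent covariates, the optimal estimator requires no search over subsets, and it often has to be much denser than the parameter.

The analysis is asymptotic and relies on Gaussian covariates and latent errors. Algorithm 1 uses $s$, $\lambda$, and the link, and we make no claim about adaptation. For correlated covariates we prove only the upper bounds on gain and recall. The exact minimax gain there may be smaller, because active covariates can mask each other. The window $n/n^\star\to1$ is not covered.

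## A. APPENDIX

Assumption 1 is in force except in Section A.8, and $n$ is large. Constants $c,C>0$ depend only on the link and the constants of that assumption. A quantity is *negligible* if it is $O(M^{-A})$ for every $A$. All error terms are uniform in the coordinate $j$ and in the estimator.

In $\mathbb R^p$, we write $\langle v,w\rangle=v^\top\Sigma w$. The norm $\|\cdot\|$ and all projections refer to this inner product. In $\mathbb R^n$, we write $x\cdot y$ and $|x|$. Put

$$a=\sqrt{r/s},\qquad \eta=\ell^{-20},\qquad N_0=s\ell^{-19},\qquad \Lambda(z)=e^{\mu z-\mu^2/2}.$$

Since $\mu^2=\lambda_0na^2$, we have $na^2\le C\ell$ and $n\ge cs$.

Besides the Chernoff and Bernstein bounds, we use three standard inequalities.

* **Hanson–Wright** (Rudelson and Vershynin, 2013). For a vector $\xi$ of independent uniform signs, $\mathbb P(|\xi^\top A\xi-\operatorname{tr}A|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\,x/\|A\|_{\rm spec})\}$.
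* **Harris** (1960). Under a product law on $\{0,1\}^p$, any two increasing functions are nonnegatively correlated.
* **Nelson** (1973). For $t\in[0,1]$, let $T_tF(x)=\mathbb EF(\sqrt t\,x+\sqrt{1-t}\,Z)$. Then $\|T_tF\|_{1+\theta}\le\|F\|_{1+t\theta}$ for $\theta>0$, in the $L^q$ norms of the standard normal law.

### A.1. Lemmas

**LEMMA A1.** *We have $t_k\le\sqrt{2\ell}$, $\mathbb E|f(Z)|\le C\Psi_k$, and*

$$\frac{ck}{pM}\le\Psi_k\le\min\{M^{-\delta^3},\,e^{\mu^2}/M\}.$$

*In particular, negligible quantities are $o(\Psi_k)$.*

**Proof.** The first claim follows from $1/M\le k/p\le e^{-t_k^2/2}$. The functions $|h|$, $|f|$, and $h^2/(M+\bar h)$ increase with $|z|$. Also $\mathbb E|h(Z)|=2\Phi(\mu)-1\ge c$. Chebyshev's association inequality gives $\Psi_k=\mathbb E|hf|\ge c\,\mathbb E|f|$ and $\Psi_k\ge(k/p)\Psi_p$. By the Cauchy–Schwarz inequality, $\Psi_p\ge(\mathbb E|h|)^2/(M+1)$. Finally, for $0\le\theta\le1$,

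$$\Psi_p\le M^{-\theta}\,\mathbb E\bar h^{1+\theta}\le M^{-\theta}e^{\theta(1+\theta)\mu^2/2}.$$

Take $\theta=1$, and then $\theta=\delta$ together with (3). □

For $\|v\|^2\le r$, let $P_v$ be the model with $S_i=X_i^\top v+(1-\|v\|^2)^{1/2}\varepsilon_i$, and let $Q=P_0$. Write $g_v$ for the likelihood ratio of $(X_1,S_1)$ under $P_v$ relative to $Q$. The likelihood ratio of $(X_1,Y_1)$ is $\rho_v=\mathbb E_Q(g_v\mid X_1,Y_1)$. That of the sample is $L_v=\prod_i\rho_v(X_i,Y_i)$.

**LEMMA A2.** *Let $v,w,y$ have squared norms at most $r$.*

1. *If $\Pi$ is the projection on a subspace $V\ni v$, then $\mathbb E_v\{L_w\mid Y,(Xx)_{x\in V}\}=L_{\Pi w}$.*
2. *For $0<\theta\le1/2$, $\ \log\mathbb E_Q\rho_v^{1+\theta}\le\theta(1+C\theta)I\|v\|^2/r$.*
3. *If $\|w-y\|\le d$ and $d$ is small enough, then $\mathbb E_v(\rho_w/\rho_y)\le e^{Cd}$.*

**Proof.** (1) Since $L_v$ is a function of the conditioning variables, the conditional expectation can be taken under $Q$. It is then the likelihood ratio of those variables under $P_w$. They have the same law under $P_{\Pi w}$, and $L_{\Pi w}$ is a function of them.

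(2) Let $t=\|v\|^2/r$, and fix the value of $Y_1$. Then $\rho_\beta$ is a function $F$ of $X_1^\top\beta/\sqrt r$ with $\mathbb EF(Z)=1$. Likewise, $\rho_v$ is the function $T_tF$ of $X_1^\top v/\|v\|$. Hölder's inequality gives $\mathbb EF^{1+t\theta}\le(\mathbb EF^{1+\theta})^t$. By Nelson's inequality,

$$\mathbb E(T_tF)^{1+\theta}\le(\mathbb EF^{1+\theta})^{t'},\qquad t'=\frac{t(1+\theta)}{1+t\theta}\le1 .$$

Averaging over $Y_1$ with Jensen's inequality yields $\log\mathbb E_Q\rho_v^{1+\theta}\le t(1+\theta)\log\mathbb E_Q\rho_\beta^{1+\theta}$.

Taylor's formula in $\theta$ gives $x^{1+\theta}\le x+\theta x\log x+C\theta^2(x-1)^2$ for $x>0$. Moreover, $\mathbb E_Q\rho_\beta\log\rho_\beta=I$ and

$$\mathbb E_Q(\rho_\beta-1)^2\le\mathbb E_Q(g_\beta-1)^2=r/(1-r)\le CI.$$

Hence $\log\mathbb E_Q\rho_\beta^{1+\theta}\le\theta(1+C\theta)I$.

(3) Let $R=\rho_w/\rho_y=\mathbb E_y(g_w/g_y\mid X_1,Y_1)$. For a small constant $\gamma$ and $K\ge1$, Hölder's inequality gives

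$$\mathbb E_vR^K\le(\mathbb E_yR^{K/\gamma})^{\gamma}\,(\mathbb E_Q\rho_v^2)^{1/2}\,\big(\mathbb E_Q\rho_y^{-\gamma/(1/2-\gamma)}\big)^{1/2-\gamma}.$$

By Jensen's inequality, each factor increases when $\rho$ is replaced by $g$. The second is then at most $(1-\bar r)^{-1/2}$. The third is bounded, because $-\log g_y\le C(S_1-X_1^\top y)^2$.

Under $P_y$, we have $|\log(g_w/g_y)|\le Cd(1+Z_1^2+Z_2^2)$ with $Z_1,Z_2$ standard normal. The first factor is therefore bounded for $K=c/d$. Thus $\mathbb E_vR\le C^{1/K}\le e^{C'd}$. □

### A.2. The Prior

Let $\pi_0$ be the law of $u\in\{0,\pm1\}^p$ with independent coordinates and $\mathbb P(u_j=1)=\mathbb P(u_j=-1)=q/2$, where $q=(1-\eta)/M$. Write $J$ for the support of $u$, and $u_T$ for its restriction to $T$.

Call $i\ne j$ *neighbors* if $|\Sigma_{ij}|>\eta^2$. Since $\sum_i\Sigma_{ij}^2\le\kappa$, an index has at most $D=\kappa\eta^{-4}$ neighbors. The prior $\pi$ is $\pi_0$ conditioned on $J$ containing no two neighbors. The coefficient vector is $\beta(u)=\sqrt r\,u/\|u\|$, with $\beta(0)$ any element of $\mathcal B$.

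Let $A_j$ be the event that $u$ vanishes at all neighbors of $j$, and let $\pi_j=\pi(\,\cdot\mid A_j,\ u_j=0)$. Outside $A_j$ we have $u_j=0$. Given $A_j$, the coordinate $u_j$ has its $\pi_0$ law and is independent of the remaining vector, whose law is $\pi_j$.

The conditioning events are intersections of events that are decreasing in $J$. By Harris's inequality, their $\pi_0$ probabilities are at least $(1-q^2)^{pD}(1-q)^{D+1}$. Hence

$$\pi,\ \pi_j\le2e^{s/\sqrt M}\,\pi_0 . \tag{A.1}$$

Fix $\gamma=\delta/8$. Call $u$ *regular* if it satisfies the following two conditions.

* **(R1)** $(1-2\eta)s\le|J|\le s$ and $\big|\|u\|^2-s\big|\le3\eta s$.
* **(R2)** $\langle u,y\rangle^2\le(1+\gamma)N\|y\|^2$ for all $y\in\{0,\pm1\}^p$ with $N=\|y\|_0\in[N_0,s]$.

Under $\pi_j$, call $u$ *good* if it is regular and $\omega=\langle u,e_j\rangle$ satisfies $|\omega|\le\eta$.

**LEMMA A3.** *With probability $1-O(e^{-\ell^6})$, $u$ is regular under $\pi$ and good under $\pi_j$.*

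**Proof.** For regularity, by (A.1) it suffices to bound the failure probability under $\pi_0$ by $Ce^{-c\eta^2s}$. For (R1), use the Chernoff bound, and then the Hanson–Wright inequality given $J$. We now work on (R1) and prove (R2).

For a fixed set $B$ with $|B|\le Cs\eta^{-2}$ and for $x\ge cN_0$,

$$\pi_0(|J\cap B|\ge x)\le(eq|B|/x)^x\le e^{-(1-o(1))\ell x}. \tag{A.2}$$

*Step 1.* Let $\gamma_1$ be a small constant and $N\in[N_0,2s]$ an integer. For $T\subset J$ with $|T|\le N$, put $B=\{i\notin T:|(\Sigma u_T)_i|>\eta\}$. Since $\|\Sigma u_T\|_2^2\le\kappa^2N$, the bound (A.2) applies conditionally on $u_T$.

The expected number of such $T$ is at most $\sum_{i\le N}s^i/i!\le(2es/N)^N=e^{o(\ell)N}$. Outside probability $e^{-N_0}$, we therefore have $|J\cap B|\le(\gamma_1/2\kappa)^2N$ for all $N$ and $T$. The Cauchy–Schwarz inequality then gives

$$\sum_{i\in J\setminus T}|(\Sigma u_T)_i|\le\eta s+\gamma_1N/2\le\gamma_1N.$$

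Now $\|u_T\|^2-|T|$ is four times the average of $\langle u_{T'},u_{T\setminus T'}\rangle$ over all $T'\subset T$. It follows that $\|u_T\|^2\le(1+4\gamma_1)N$ whenever $T\subset J$ and $|T|\le N$.

*Step 2.* For $y$ as in (R2), let $B_y=\{i:|(\Sigma y)_i|>\eta\|y\|/\sqrt s\}$. Then $|B_y|\le\kappa s\eta^{-2}$. There are at most $(2ep/N)^N=e^{(1+o(1))\ell N}$ vectors $y$ of size $N$. By (A.2), outside probability $e^{-N_0}$, all of them satisfy $|J\cap B_y|\le(1+\gamma_1)N$. By Step 1,

$$\frac{|\langle u,y\rangle|}{\|y\|}\le\|u_{J\cap B_y}\|+\eta\sqrt s\le\big\{\sqrt{(1+4\gamma_1)(1+\gamma_1)}+o(1)\big\}\sqrt N .$$

This gives (R2) for small $\gamma_1$.

*Step 3.* Under $\pi_j$, the signs are uniform given $J$, and only indices with $|\Sigma_{ij}|\le\eta^2$ can be active. By Harris's inequality,

$$\mathbb E\,e^{\pm\omega/\eta^2}\le\prod_{i:|\Sigma_{ij}|\le\eta^2}\big[1+q\{\cosh(\Sigma_{ij}/\eta^2)-1\}\big]\le e^{q\kappa\eta^{-4}}\le2 .$$

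Hence $\pi_j(|\omega|>\eta)\le4e^{-1/\eta}$. □

### A.3. Statement and Proof of Proposition A1

Fix $j$. For $u\sim\pi_j$, let

$$\bar u=u-\omega e_j,\qquad v(u)=\sqrt r\,\bar u/\|\bar u\|.$$

Then $\|v(u)\|^2=r$ and $\langle v(u),e_j\rangle=0$. Let $v(0)$ be any vector with these two properties. For good $u$,

$$\|v(u)-au\|\le C\eta\sqrt r . \tag{A.3}$$

Let $P_j^*$ be model (1) with $u\sim\pi_j$ and coefficient vector $v(u)$.

**PROPOSITION A1.** *Under $P_j^*$, let $(u^1,\varepsilon^1)$ and $(u^2,\varepsilon^2)$ be independent draws from the posterior law of $(u,\varepsilon)$ given $(X,Y)$. With probability $1-O(e^{-\ell^6})$,*

$$|\langle v(u^1),v(u^2)\rangle|\le\ell^{-9}\qquad\text{and}\qquad(\varepsilon^1-\sigma\mathbf m)\cdot(\varepsilon^2-\sigma\mathbf m)\le n\ell^{-4}.$$

**Proof.** We may take the first draw to be the truth. Each draw has marginal law $\pi_j$, so we may assume that both are good. The data have density $L=\int L_{v(u)}\,\pi_j(du)$ relative to $Q$. Hence $P_j^*(L<e^{-\ell^6})\le e^{-\ell^6}$, and we may also assume that $L\ge e^{-\ell^6}$. Fix a good $u^1$ and put $v=v(u^1)$.

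*Step 1: Grouping the candidates.* Let $u$ be good, with support $J$. Start from $T_0=\emptyset$ and $V_0=\operatorname{span}(v)$. With $\Pi_i$ the projection on $V_i$, define

$$B_i=\{l:\|\Pi_ie_l\|>\eta/\sqrt s\},\qquad T_{i+1}=J\cap B_i,\qquad V_{i+1}=V_i+\operatorname{span}(u_{T_{i+1}}).$$

The sets $T_i$ increase. Stop at the first $i$ with $|T_{i+1}\setminus T_i|\le\eta^2s$, so that $i\le\eta^{-2}$. Call $(u_{T_1},\dots,u_{T_i})$ the *history* of $u$, and $N=|T_i|$ its *size*. The history determines $\Pi=\Pi_i$.

At each stage, $\sum_l\|\Pi_ie_l\|^2\le\kappa\dim V_i$, so $|B_i|\le2\kappa s\eta^{-4}$. Each increment of a history has more than $\eta^2s$ elements. It is a signed subset of a set $B_i$ that the earlier increments determine. There are at most $2^N$ choices for the increment sizes. The number of histories of size $N$ is thus at most

$$(C\eta^{-6})^N=e^{o(\ell)N}. \tag{A.4}$$

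Splitting $J\setminus T_i$ into $T_{i+1}\setminus T_i$ and $J\setminus B_i$ gives $\|\Pi u-u_{T_i}\|\le(\sqrt\kappa+1)\eta\sqrt s$. Let $y$ be the projection of $au_{T_i}$ on the ball of radius $\sqrt r$. By (A.3),

$$\|\Pi v(u)-y\|\le C\eta,\qquad\|y\|^2\le\kappa rN/s. \tag{A.5}$$

We have $\langle v,v(u)\rangle=\langle v,\Pi v(u)\rangle$. So $|\langle v,v(u)\rangle|>\ell^{-9}$ forces $rN/s\ge c\ell^{-18}$. We keep only such histories. Since $nr\le Cs\ell$, they satisfy $N\ge N_0$ and $n\eta=o(N)$.

*Step 2: A fractional moment.* Let $\mathcal C$ be the set of good $u$ with one such history, and let $L_{\mathcal C}=\int_{\mathcal C}L_{v(u)}\,\pi_j(du)$. Take a small constant $\theta$ and put $\vartheta=\theta/(1+\theta)$. We apply Jensen's inequality with Lemma A2(1), and then Hölder's inequality with Lemma A2(3) and (A.5):

$$\mathbb E_vL_{\mathcal C}^{\vartheta}\le\mathbb E_v\Big[L_y^\vartheta\Big(\int_{\mathcal C}\frac{L_{\Pi v(u)}}{L_y}\,\pi_j(du)\Big)^{\vartheta}\Big]\le(\mathbb E_vL_y^\theta)^{1-\vartheta}\{\pi_j(\mathcal C)e^{Cn\eta}\}^\vartheta .$$

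Let $\bar v$ be the projection of $v$ on the span of $y$. By (R2) and (A.3), $\|\bar v\|^2\le(1+2\gamma)rN/s$. Lemma A2(1), applied under $Q$, gives $\mathbb E_vL_y^\theta=\mathbb E_QL_{\bar v}L_y^\theta$. Hölder's inequality and Lemma A2(2) then yield

$$\log\mathbb E_vL_y^\theta\le\theta(1+C\theta)(1+2\gamma+\kappa\theta)\,nIN/s\le\theta(1-\delta/2)\ell N .$$

The last inequality uses $nI\le(1-\delta)s\ell$ and holds for small $\theta$.

By (A.1), $\pi_j(\mathcal C)\le e^{-\ell N+o(N)}$. Since $(1-\vartheta)\theta=\vartheta$, we obtain $\mathbb E_vL_{\mathcal C}^\vartheta\le e^{-c\ell N}$.

The posterior probability of $\mathcal C$ is $L_{\mathcal C}/L\le(L_{\mathcal C}/L)^\vartheta\le e^{\ell^6}L_{\mathcal C}^\vartheta$. Summing over histories with (A.4) gives at most $e^{\ell^6-N_0}$. This proves the first assertion.

*Step 3: The residuals.* Consider a reference law under which $X$ is independent of $(Y,S^1,S^2)$. Under this law, $S^1$ and $S^2$ are conditionally independent copies of $S$ given $Y$, and $v,w$ are independent prior draws of $v(u)$. The data and the two posterior draws have joint density

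$$L^{-1}\prod_ig_v(X_i,S_i^1)\,g_w(X_i,S_i^2)$$

relative to it. Fix $v,w$ such that $\chi=\langle v,w\rangle$ satisfies $|\chi|\le\ell^{-9}$. Consider one observation and drop its index. Put

$$G=\{\varepsilon^1-\sigma m(Y)\}\{\varepsilon^2-\sigma m(Y)\},$$

where $\varepsilon^1=(S^1-X^\top v)/\sigma$ and $\varepsilon^2=(S^2-X^\top w)/\sigma$.

Let $\mathbf S=(S^1,S^2)^\top$, and let $\Omega$ be the $2\times2$ correlation matrix with off-diagonal entry $\chi$. Integrating $g_vg_w$ over $X$ gives the ratio $k_\chi(\mathbf S)$ of the $\mathcal N(0,\Omega)$ and $\mathcal N(0,I_2)$ densities. It satisfies

$$|k_\chi-1|\le C|\chi|(1+\|\mathbf S\|_2^2)\,e^{C|\chi|\|\mathbf S\|_2^2}.$$

Under the normalized weight $g_vg_w/k_\chi$, the pair $(\varepsilon^1,\varepsilon^2)$ is $\mathcal N(\sigma\Omega^{-1}\mathbf S,\ I_2-\sigma^2\Omega^{-1})$. The conditional mean of $G$ is therefore

$$\sigma^2\{S^1-m(Y)\}\{S^2-m(Y)\}+O\big(|\chi|\{1+\|\mathbf S\|_2^2+m(Y)^2\}\big).$$

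The first term has mean zero under the reference law. The variables $S^1$, $S^2$, and $m(Y)$ are sub-Gaussian. Using $e^x\le1+x+x^2e^{|x|}$, we get for small $t>0$

$$\mathbb E(g_vg_we^{tG})\le1+C|\chi|+Ct^2.$$

By Markov's inequality, the remaining failure probability is at most $\exp(\ell^6+Cn\ell^{-9}+Cnt^2-tn\ell^{-4})$. With $t=c\ell^{-4}$, this is at most $\exp(\ell^6-c'n\ell^{-8})\le e^{-\ell^6}$. □

### A.4. Statement and Proof of Proposition A2

For laws of $(X,Y)$, write $P\preceq P'$ if $P(A)\le(1+o(1))P'(A)$ plus a negligible term, uniformly over events $A$. The same inequality then holds for expectations of functions with values in $[0,M^C]$.

For $b\in\{0,\pm1\}$, let $P_{j,b}$ be the law of the data when $u\sim\pi_j$ and $\beta=\beta(u+be_j)$.

**PROPOSITION A2.** *Under $P_j^*$, the score $z_j$ is standard normal. Moreover,*

$$P_j^*\preceq P_{j,0}\qquad\text{and}\qquad P_{j,b}\preceq\Lambda(bz_j)\,P_j^*\quad\text{for }b=\pm1.$$

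**Proof.** Let $x$ be column $j$ of $X$, and let $\mathcal D=(Y,\ X-xe_j^\top\Sigma)$. The pair $(x,\mathcal D)$ is equivalent to the data. Since $\langle v(u),e_j\rangle=0$, under $P_j^*$ the vector $x$ is standard normal and independent of $(u,\varepsilon,\mathcal D)$. This gives the first claim.

*Step 1: Removing the normalization.* Let $P_{j,b}^*$ be the model with coefficient vector $v(u)+abe_j$ and noise scale $\sigma$. We have $u+be_j=\bar u+(b+\omega)e_j$, and the two terms are orthogonal. For good $u$, it follows that

$$\|\beta(u+be_j)-v(u)-abe_j\|\le C(\sqrt r/s+\eta a)\le C\eta a .$$

Given $u$ and $X$, consider the log likelihood ratio of $S$ under either model against the other. Under the first model it is $\mathcal N(\Delta^2/2,\Delta^2)$, where $\Delta\le C\eta a\sqrt n\le\ell^{-19}$ outside probability $e^{-cn}$. It is thus at most $\ell^{-17}$ outside a negligible event. Hence $P_{j,b}\preceq P_{j,b}^*\preceq P_{j,b}$, which settles $b=0$. By symmetry, it remains to treat $P_{j,1}^*$.

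*Step 2: Factoring the likelihood ratio.* Put $\alpha=a/\sigma$ and $V=\alpha\varepsilon-\mu\bar{\mathbf m}$, where $\varepsilon=(S-Xv(u))/\sigma$. The likelihood ratio of $(u,X,S,Y)$ under $P_{j,1}^*$ relative to $P_j^*$ is

$$R=e^{\alpha\varepsilon\cdot x-\alpha^2|x|^2/2}=\Lambda(z_j)\ e^{V\cdot(x-\mu\bar{\mathbf m})-|V|^2/2}\ e^{\alpha^2(|\varepsilon|^2-|x|^2)/2}.$$

Let $\mathcal E$ be the event that $|\varepsilon|^2\le2n$ and $\big||\mathbf m|^2-n\lambda_0\big|\le n\ell^{-4}$. By Bernstein's inequality, both $\mathcal E$ and $|\varepsilon|^2-|x|^2\le n\ell^{-4}$ hold outside $P_j^*$ probability $O(e^{-\ell^6})$.

Since $\mathbb E^*R^2=(1-2\alpha^2)^{-n/2}\le e^{C\ell}$, the exceptional event is also negligible under $P_{j,1}^*$. Off this event, the last factor of $R$ is at most $1+o(1)$. Write $\tilde P=\Lambda(z_j)P_j^*$. For any event $A$ of the data, up to a negligible term,

$$P_{j,1}^*(A)\le(1+o(1))\,\tilde{\mathbb E}(\mathcal R\mathbf 1_A),\qquad\mathcal R=\mathbb E^*\big[\mathbf 1_{\mathcal E}\,e^{V\cdot(x-\mu\bar{\mathbf m})-|V|^2/2}\,\big|\,x,\mathcal D\big]. \tag{A.6}$$

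*Step 3: A high moment.* Under $\tilde P$, the law of $\mathcal D$ is unchanged, and $x-\mu\bar{\mathbf m}$ is standard normal and independent of $\mathcal D$. The posterior under $P_j^*$ depends on $\mathcal D$ only. Take $K=\lceil\ell^2\rceil$ independent posterior draws and integrate over $x$:

$$\tilde{\mathbb E}\mathcal R^K=\mathbb E^*\Big[\prod_{i\le K}\mathbf 1_{\mathcal E^i}\ \exp\Big(\sum_{i<l}V^i\cdot V^l\Big)\Big].$$

We have $V=\alpha(\varepsilon-\sigma\mathbf m)+(a|\mathbf m|-\mu)\bar{\mathbf m}$. On $\mathcal E$, these two terms have norms at most $C\mu$ and $C\mu\ell^{-4}$. So on the events $\mathcal E^i$ we always have $V^i\cdot V^l\le C\ell$. By Proposition A1, we have $V^i\cdot V^l\le C\ell^{-3}$ for all pairs, outside probability $CK^2e^{-\ell^6}$. Therefore

$$\tilde{\mathbb E}\mathcal R^K\le e^{C\ell}+CK^2e^{C\ell^5-\ell^6}\le2e^{C\ell}.$$

It follows that $\tilde{\mathbb E}(\mathcal R;\ \mathcal R>1+\ell^{-1/2})\le2e^{C\ell}(1+\ell^{-1/2})^{1-K}$, which is negligible. Inserting this in (A.6) completes the proof. □

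### A.5. Proof of Theorem 1

Let $\hat\phi$ be as in Definition 1, with worst-case gain $G$, and put $\hat u=\sqrt s\,\hat\phi$. For regular $u$, we have $\beta(u)\in\mathcal B$, and $\sqrt s\,\phi^\star$ equals $u$ times a number in $[1,1+2\eta]$. Clipping $\hat u_j$ to $[-2,2]$ does not increase the loss at these parameters or change the support. We assume this has been done.

For a multiplier $\tau\in[0,2]$, define

$$H(b,x)=2bx+4\eta(bx)_+-x^2-\tau\mathbf 1_{\{b=0,\ x\ne0\}}.$$

At each regular $u$, we have $sG\le\tau k+\sum_j\mathbb EH(u_j,\hat u_j)$. We average over $\pi$. The function $H$ is bounded, and it is nonpositive outside $A_j$. By Lemma A3, up to a negligible term,

$$G\le\tau M\frac kp+M\max_j(H_j)_+, \tag{A.7}$$

where

$$H_j=\frac q2\sum_{b=\pm1}\mathbb E_{j,b}H(b,\hat u_j)+(1-q)\,\mathbb E_{j,0}H(0,\hat u_j).$$

By passing to subsequences, it suffices to treat two cases. Below, $\iota$ and $\iota'$ are deterministic sequences tending to zero.

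*Case 1: $\mu\to\infty$ or $t_k\to\infty$.* For $b=\pm1$,

$$H(b,x)\le\{2(1+2\eta)|x|-x^2\}_+\mathbf 1_{\{bx>0\}},\qquad \Lambda(bz)\le2\bar h(z).$$

By Proposition A2, up to a negligible term,

$$MH_j\le\mathbb E^*\Big[(1+\iota)\bar h(z_j)\{2(1+2\eta)|\hat u_j|-\hat u_j^2\}_+-(1-\iota)M\big(\hat u_j^2+\tau\mathbf 1_{\{\hat u_j\ne0\}}\big)\Big].$$

Let $\psi=\bar h^2/(M+\bar h)$. Maximizing pointwise over $\hat u_j$ bounds the right side by

$$\mathbb E\{(1+\iota')\psi(Z)-(1-\iota)M\tau\}_+.$$

Choose $\tau$ so that $(1-\iota)M\tau=(1+\iota')\psi(t_k)$. This is allowed because $\psi(t_k)\le\bar h(t_k)\le e^{t_k^2/2}\le M$. Then (A.7) gives

$$G\le(1+o(1))\,\mathbb E[\psi(Z);\,|Z|>t_k].$$

This expectation is equivalent to $\Psi_k$. If $t_k\to\infty$, use $h/\bar h=\tanh(\mu z)$. If $\mu\to\infty$, use $\bar h^2-h^2=e^{-\mu^2}$ and Lemma A1.

*Case 2: $\mu$ and $t_k$ are bounded.* Put $W=M\hat u_j$ and $\Lambda_b=\Lambda(bz_j)$. Applying Proposition A2 to complements shows that $P_{j,b}$ and $\Lambda_bP_j^*$ are within $\iota$ in total variation.

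We use Proposition A2 for $(bW)_+$. We use the total variation bound for $\min\{(bW)_-,K\}$, with $K=\iota^{-1/2}$. The truncation error is at most

$$K^{-1/2}\,\mathbb E^*\Lambda_b|W|^{3/2}\le K^{-1/2}\,\mathbb E^*(\Lambda_b^4+W^2).$$

As $\Lambda_b$ has bounded moments, we obtain

$$\mathbb E_{j,b}\{bW+2\eta(bW)_+\}\le\mathbb E^*(b\Lambda_bW)+o(1)(1+\mathbb E^*W^2).$$

Take $\tau=h(t_k)^2/M^2$. Then

$$M^2H_j\le\mathbb E^*\Big[2h(z_j)W-(1-o(1))\{W^2+h(t_k)^2\mathbf 1_{\{W\ne0\}}\}\Big]+o(1).$$

Pointwise maximization bounds this by $\mathbb E\{h(Z)^2-h(t_k)^2\}_++o(1)$. By (A.7), $MG\le\mathbb E[h(Z)^2;|Z|>t_k]+o(1)=M\Psi_k+o(1)$. In this case $M\Psi_k\ge c$, which proves the result. □

### A.6. Proof of Theorem 2

In this section $u\ge0$ is a real number and $\theta=\mu u$. Define

$$\Gamma(u)=\mathbb E\{2uf(\theta+Z)-f(\theta+Z)^2\},\qquad\Gamma^-(u)=\Gamma(u)-\ell^{-10}\,\mathbb E|f(\theta+Z)|.$$

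A change of measure gives

$$\Gamma(1)-M\,\mathbb Ef(Z)^2=\mathbb E\{2hf-(M+\bar h)f^2\}=\Psi_k. \tag{A.8}$$

#### A.6.1. *Lemma.*

The next lemma shows that coefficients of equal magnitude are least favorable.

**LEMMA A4.** *If $k=p$ or $k=o(p)$, there is $A=o(1)$ such that, uniformly in $0\le u\le2\ell/\mu$,*

$$\Gamma^-(u)\ge\Gamma(1)+A(u^2-1)-o(\Psi_k).$$

**Proof.** The function $f$ is odd, nondecreasing, and bounded by one. So $F(\theta)=\mathbb Ef(\theta+Z)$ is nonnegative and increasing, and $F(\mu)=\Psi_k$. By Lemma A1, $\mathbb E|f(\theta+Z)|\le F(\theta)+C\Psi_k$. Hence

$$\Gamma^-(u)\ge(2u-2)F(\theta)-C\Psi_k.$$

In particular, $\Gamma^-\ge-C\Psi_k$ on $[0,1]$. For $\theta\ge\max(t_k,4\mu)$, Lemma A1 gives

$$F(\theta)\ge\int_\theta^\infty f(z)\{\varphi(z-\theta)-\varphi(z+\theta)\}\,dz\ge c\min\{1,\Lambda(\theta)/M\}\ge c\Psi_k\min\{M^{\delta^3},e^{\mu\theta/2}\}.$$

There is therefore a constant $\theta_0$ such that

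$$\Gamma^-(u)\ge\theta^3\Psi_k\qquad\text{for }\max(t_k,4\mu,\theta_0)\le\theta\le2\ell. \tag{A.9}$$

Again we pass to subsequences.

*Case 1: $k=p$ and $\mu$ is bounded.* Since $|Mf-h|\le\bar h^2/M$, both $M\Gamma(u)$ and $M\Gamma^-(u)$ equal $2u\sinh(\mu^2u)+o(1)$, uniformly on bounded sets. This function is convex in $u^2$. Let $MA$ be its slope in $u^2$ at $u=1$, so that $A\le C\Psi_k$. Convexity gives the claim on bounded sets, and (A.9) gives it for all $u$ above a constant.

*Case 2: $\max(\mu,t_k)\to\infty$.* Let $w(z)=f(z)\{2-f(z)\}\mathbf 1_{\{z>0\}}$ and $W(\theta)=\mathbb Ew(\theta+Z)$. Then $W$ is increasing, $W\le1$, and $\Psi_k\le\Gamma(1)\le W(\mu)\le C\Psi_k$.

For $u\ge3/4$, negative values of $\theta+Z$ reduce $\Gamma^-(u)$ by at most $(2u+2)e^{-\theta t_k-\theta^2/2}\,\mathbb E|f(Z)|=o(\Psi_k)$. So, for these $u$,

$$\Gamma^-(u)\ge\{1-\ell^{-10}-2(1-u)_+\}W(\theta)-o(\Psi_k). \tag{A.10}$$

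Let $\mu+\bar z$ be the mean of the density proportional to $w(z)\varphi(z-\mu)$. By Jensen's inequality,

$$W(\mu+d)\ge W(\mu)\,e^{d\bar z-d^2/2}. \tag{A.11}$$

Taking $d=\bar z$ gives $|\bar z|\le C\sqrt\ell$.

We claim that $\bar z\ge c\max(\mu,t_k)$. Put $c_1=\delta/4$. The claim is clear if $t_k\ge(1+c_1)\mu$. Otherwise $\mu\to\infty$. For all $z$,

$$w(z)\varphi(z-\mu)\le CM^{-1}e^{\mu^2}\varphi(z-2\mu).$$

The reverse inequality holds with another constant on $[(1+c_1)\mu,(1+2c_1)\mu]$, since $\bar h\le M$ there by (3). The density thus puts mass $o(1)$ on $[0,(1+c_1)\mu]$, and the claim follows.

Put $B=\mu\bar z\to\infty$ and $A=BW(\mu)/2$. Then $A=o(1)$ by Lemma A1. Write $u=1+x/B$, so that $\theta=\mu+x/\bar z$. It suffices to show that

$$\Gamma^-(u)/W(\mu)\ge1+x+x^2/(2B)-o(1).$$

Fix a large constant $x_0$ and consider four ranges.

* If $x\le-x_0$, the right side is at most $1-x_0/2$, and the left side is at least $-C$.
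* If $|x|\le x_0$, the left side is at least $e^x-o(1)$ by (A.10) and (A.11).
* If $x_0\le x\le\bar z^2$, the left side is at least $e^{x/2}/3$, which exceeds $1+x+x^2$.
* If $x\ge\bar z^2$, the right side is at most $C\bar z\theta^2$. By monotonicity of $W$, the left side is at least $e^{\bar z^2/2}/3$. This suffices when $\theta\le\bar z^2$, and (A.9) suffices when $\theta>\bar z^2$. □

#### A.6.2. *Proof of Theorem 2.*

Put $u_j=\sqrt s\,\phi_j^\star$, $\hat u_j=\sqrt s\,\hat\phi_j$, and $\theta_j=\mu u_j$. The gain equals $s^{-1}\sum_jG_j$, where $G_j=\mathbb E(2u_j\hat u_j-\hat u_j^2)$.

The part of $X$ orthogonal to $\phi^\star$ is independent of $(X\phi^\star,Y)$. Hence

$$z_j=\phi_j^\star\,\xi+(1-\phi_j^{\star2})^{1/2}Z_j,\qquad\xi=\bar{\mathbf m}\cdot X\phi^\star, \tag{A.12}$$

with $Z_j$ standard normal and independent of $\xi$. If $\beta_j=0$, then $z_j$ is standard normal. This gives the bound on false positives. It also gives $G_j\ge-\mathbb Ef(Z)^2$ for these $j$, up to a negligible term.

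By Bernstein's inequality, $|\xi-\sqrt{n\lambda}|\le C\ell$ outside a negligible event. Also, $\xi$ is $\sqrt r\,\bar{\mathbf m}\cdot S$ plus a centered normal variable of variance $1-r$. Thus $\mathbb Ez_j^4\le C(1+\theta_j^4)$. By the Cauchy–Schwarz inequality, negligible events change $G_j$ by a negligible multiple of $1+u_j^2$.

Suppose first that $|\theta_j|\le2\ell$. Then $|\phi_j^\star|\le C\ell/\sqrt s$. Given a value of $\xi$ as above, the density of $z_j$ is

$$\{1+O(\ell^3/\sqrt s)\}\,\varphi(z-\theta_j)\qquad\text{on }|z-\theta_j|\le\ell/4, \tag{A.13}$$

and the rest has negligible probability. On this range, $|\hat u_j-u_j|\le|f(z_j)-u_j|$. Indeed, if $|z_j|>\ell$, then $|\theta_j|\ge3\ell/4$, and so $|z_j/\mu-u_j|\le|u_j|-1$. Hence $G_j\ge\Gamma^-(|u_j|)$ up to a negligible term. By Lemma A4,

$$G_j\ge\Gamma(1)+A(u_j^2-1)-o(\Psi_k). \tag{A.14}$$

If $|\theta_j|>2\ell$, then $|z_j-\theta_j|\le|\theta_j|/3$ outside a negligible event. Thus $G_j\ge u_j^2/2$, and (A.14) holds again because $|u_j|\to\infty$.

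Sum (A.14) over a set of exactly $s$ indices containing the support. The terms in $A$ cancel, because $\sum_ju_j^2=s$. Adding the other coordinates and using (A.8) shows that the gain is at least $(1-o(1))\Psi_k$. □

### A.7. Proofs of Corollaries 1 and 2

We have $\mathbb Eh(Z)^2=\sinh(\mu^2)$. For $0<\theta\le1$,

$$0\le\frac{\sinh(\mu^2)}M-\Psi_p\le\frac{\mathbb E\bar h^{2+\theta}}{M^{1+\theta}}\le\frac{e^{\mu^2}}M\exp\Big[\theta\Big\{\frac{(3+\theta)\mu^2}2-\ell\Big\}\Big].$$

A small fixed $\theta$ gives part 1 of Corollary 1.

For part 2, let $z_0=\mu/2+\log(2M)/\mu$. The region $|z|\le\mu/2$ contributes at most $1/M$ to $\Psi_p$. For $z>\mu/2$, both $h$ and $\bar h$ equal $(1+o(1))\Lambda/2$. Substitute $z=z_0+x/\mu$, and note that $(z_0-\mu)/\mu\to1/\nu-1/2\in(0,1)$. By dominated convergence,

$$\Psi_p\sim\int\frac{\varphi(z-\mu)}{1+e^{-\mu(z-z_0)}}\,dz\sim\frac{\varphi(z_0-\mu)}\mu\int_{\mathbb R}\frac{e^{-(1/\nu-1/2)x}}{1+e^{-x}}\,dx .$$

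The last integral equals $\pi/\sin\{\pi(1/\nu-1/2)\}$.

For Corollary 2, the inequality $h(z)^2\le\Lambda(|z|)^2/4$ gives

$$\Psi_k\le\frac{e^{\mu^2}}{2M}\Phi(2\mu-t_k),\qquad\Psi_p-\Psi_k\le\frac{e^{\mu^2}}{2M}\Phi(t_k-2\mu).$$

Divide by $\Psi_p\sim\sinh(\mu^2)/M$, and apply Theorems 1 and 2. □

### A.8. Proof of Proposition 1

Use the first $n_1=\lceil(1+\delta/2)n^\star\rceil$ observations. Note that $n_1\asymp s\ell$ and $s=o(n_1)$. Let $\hat w$ maximize $R(w)=|Y\cdot Xw|/(|Y|\,|Xw|)$ over $s$-sparse unit vectors. Then $R(\hat w)\ge R(\phi^\star)=\sqrt r+o_p(1)$.

Let $\tilde X=X+(\zeta-X\phi^\star)\phi^{\star\top}$, where $\zeta$ is an independent standard normal vector. This is a standard Gaussian matrix independent of $Y$.

For any $s$ columns of $\tilde X$, the $R^2$ of $Y$ has the $\mathrm{Beta}(s/2,(n_1-s)/2)$ law. It exceeds a fixed $r'$ with probability at most $(1-r')^{n_1/2}e^{o(n_1)}$. There are $e^{(1+o(1))s\ell}$ sets of columns. For some fixed $r'<r$, all these $R^2$ are therefore at most $r'$, with probability tending to one.

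With probability tending to one, we also have $|\tilde Xw|\ge c_0\sqrt{n_1}$ for all $s$-sparse unit $w$, for a small constant $c_0$. To see this, note that Gaussian concentration and a union bound give $|\tilde Xw|\le C_0\sqrt{n_1}$ for all such $w$. For each support, take a net of radius $c_0/C_0$, which has size $e^{O(s)}$. At each net point, $\mathbb P(|\tilde Xw|\le2c_0\sqrt{n_1})\le(Cc_0)^{n_1}$. A union bound gives the claim.

If $|w^\top\phi^\star|\le c_1$, then $|Xw-\tilde Xw|\le2c_1\sqrt{n_1}$ on an event of probability tending to one. Hence $R(w)\le\sqrt{r'}+4c_1/c_0$. For small $c_1$ this is below $\sqrt r$. So $|\hat w^\top\phi^\star|>c_1$ with probability tending to one, uniformly in $\beta$.

The sign of $\sum_{i>n_1}Y_iX_i^\top\hat w$ consistently estimates that of $\hat w^\top\phi^\star$. After this sign correction, $c_1\hat w$ has gain at least $c_1^2-o(1)$. □

### A.9. Proof of Theorem 3

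For regular $u$, we have $\beta(u)\in\mathcal B^\flat$. Let $F_j$ indicate that $j$ is selected, and let $\mathrm{Rec}$ be the worst-case expected recall. For $\tau\in[0,2]$ and regular $u$,

$$(1-2\eta)s\,\mathrm{Rec}\le\tau k+\sum_j\mathbb E\,F_j\big(\mathbf 1_{\{u_j\ne0\}}-\tau\mathbf 1_{\{u_j=0\}}\big).$$

Average over $\pi$ as in (A.7). By Proposition A2, each summand is at most $\mathbb E\{(1+\iota)\bar h(Z)/M-(1-\iota)\tau\}_+$, up to a negligible term. Choosing $(1-\iota)\tau=(1+\iota)\bar h(t_k)/M$ gives

$$\mathrm{Rec}\le(1+o(1))\,\mathbb E[\bar h(Z);|Z|>t_k]=(1+o(1))\,\mathbb P(|Z+\mu|>t_k).$$

Now let $\Sigma=I_p$. The rule $\{j:|z_j|>t_k\}$ has at most $k$ expected false positives by (A.12). For $\beta\in\mathcal B^\flat$, each active coordinate has $|\theta_j|\ge\mu$. If $|\theta_j|\le2\ell$, then by (A.13) it is selected with probability at least $(1-o(1))\mathbb P(|Z+\mu|>t_k)$. If $|\theta_j|>2\ell$, it is selected with probability $1-o(1)$. □

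## NOTATIONAL GLOSSARY

$\phi^\star=\beta/\|\beta\|_2$: the direction of the parameter.

$r=\beta^\top\Sigma\beta$: the latent $R^2$.

$\lambda=\lambda_0r$: the generalized eigenvalue, with $\lambda_0=\mathbb E\,m(Y_1)^2$ and $m(y)=\mathbb E(S_1\mid Y_1=y)$.

$M=p/s$, $\ell=\log M$, $\mu^2=n\lambda/s$.

$n^\star=s\ell/I$: the recovery threshold, with $I$ the mutual information of one observation.

$\mathcal G_k$: the minimax gain with at most $k$ expected false positives.

$t_k$, $h$, $\bar h$, $f$, $\Psi_k$: the scalar quantities in (4).

$z=X^\top\bar{\mathbf m}$: the marginal scores.

$\pi$, $\pi_j$: the prior, and the prior with covariate $j$ and its neighbors inactive.

$P_j^*$: the model in which covariate $j$ is projected out of the index.

$\preceq$: domination up to a factor $1+o(1)$ and a negligible mass.
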